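\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath, amsthm, amssymb, mathtools}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\Ch}{\mathrm{Ch}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\sd}{\mathbin{\triangle}}

\begin{document}
\begin{frontmatter}
\title{Choice Functions Induced by Matchings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine which classes of path-independent agents can represent, through stable matchings, all path-independent and size-monotone choice functions.
For every pattern of substitution, we construct such a choice function that no market of path-independent and size-monotone agents induces unless a single agent already exhibits the pattern.
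The market may be arbitrarily large and need not be bipartite.
As a consequence, a class containing the unit-demand agents suffices if and only if it exhibits every pattern or violates size-monotonicity.
In particular, valuated matroids together with all size-monotone agents of a bounded quota do not suffice.
\end{abstract}
\end{frontmatter}

\section{Introduction}
A \emph{choice function} on a finite set $E$ is a map $\Ch\colon 2^E\to 2^E$ with $\Ch(X)\subseteq X$ for all $X$.
We are concerned with two properties:
(i) \emph{path-independence}: $\Ch(\Ch(X)\cup Y)=\Ch(X\cup Y)$ for all $X,Y\subseteq E$, and
(ii) \emph{size-monotonicity}: $|\Ch(X)|\le|\Ch(Y)|$ whenever $X\subseteq Y$.
Path-independent choice functions correspond to antimatroids \cite{Koshevoy}, and they guarantee that a bipartite market has a stable matching \cite{Blair,Fleiner}.
Size-monotonicity, also called the law of aggregate demand, adds the distributive lattice structure and the rural hospitals theorem \cite{Alkan,Fleiner,HM}.
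Together they are the standard assumptions of matching theory.

Kawase and Yamaguchi \cite{KY} let the set of left vertices of a bipartite matching instance vary.
They proved that the resulting sets of matched right vertices form an antimatroid, and that all antimatroids arise in this way.
They also noted, citing \cite{Kawase}, that the matched left vertices define a path-independent choice function which is always size-monotone, so that this second construction misses some antimatroids.
This raises the question of whether the size-monotone functions themselves have a representation theorem.
That is, can every agent satisfying (i) and (ii) be replaced by a market of simpler agents?
Familiar instances are the splitting of a hospital into single seats and the gadgets of Cechl\'arov\'a and Fleiner \cite{CF}.
There are doubly exponentially many such choice functions \cite{KY,FZ}, but counting alone gives no answer, because the market may be of any size.

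The corresponding question for valuations has a long history.
Hatfield and Milgrom \cite{HM} asked whether all gross substitutes valuations, or valuated matroids, are built from unit-demand ones by merging and endowment.
Ostrovsky and Paes Leme \cite{OP} answered negatively and proposed matroids as the building blocks.
After related negative results \cite{BP,Tran}, this proposal was refuted by Husi\'c, Loho, Smith, and V\'egh \cite{HLSV}.
Each of these results excludes a specific class of building blocks.
None of them applies to stable matchings, where no total value is maximized.

In the ordinal setting, Mayr, Subramanian, and Feder \cite{MS,Subramanian,Feder} described stable matchings as the fixed points of networks of gates without fan-out.
We adopt their point of view.
The closest results we know concern such gates.
Hyvernat \cite{Hyvernat} showed that the monotone Boolean operators that never increase the number of ones are not finitely generated by acyclic circuits.
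\v{Z}ivn\'y, Cohen, and Jeavons \cite{ZCJ} found a monotone size-preserving map on five bits that violates an inequality for submodular functions obeyed by all compositions of comparators.
When fan-out is allowed, on the other hand, finitely many gates are enough even for general abelian networks \cite{HLW}.

We answer the question for all classes of path-independent agents that contain the unit-demand ones.
A \emph{pattern} of a choice function records how the rejection of some elements depends on the presence of some others, the rest of the offer being fixed (Definition~\ref{def:pattern}).
Our main result says that every pattern of a path-independent and size-monotone function can be forced:
there is another such function, of polynomially larger size, for which every inducing market of path-independent and size-monotone agents has one agent with that pattern (Theorem~\ref{thm:force}).
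Thus a class of such agents represents everything only if it contains every pattern from the outset.
With an easy converse (Theorem~\ref{thm:rep}), this gives an exact criterion (Theorem~\ref{thm:criterion}).
It rules out all finite classes of size-monotone agents, as well as matroids and valuated matroids (Corollary~\ref{cor:concrete}).

The difficulty lies in feedback.
An edge of the market may carry a complicated function of the input, and it may behave differently in different stable matchings.
We surround the pattern with gadgets so that, on one subcube of inputs and for suitable stable matchings, every signal is constant or is a copy of a single input or output.
The pattern can then be located inside one agent.

Section~\ref{sec:prelim} introduces patterns, markets, and networks.
Section~\ref{sec:rep} constructs the representations that do exist, and Section~\ref{sec:force} proves the main theorem.

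\section{Preliminaries}\label{sec:prelim}
All ground sets are finite.
We write $X+e$ and $X-e$ for $X\cup\{e\}$ and $X\setminus\{e\}$, and $\sd$ for the symmetric difference.

\subsection{Substitution Maps}
A map $F\colon 2^U\to 2^V$, with \emph{inputs} $U$ and \emph{outputs} $V$, is a \emph{substitution map} if
\begin{equation}\label{eq:sub}
F(X)\subseteq F(Y)\quad\text{and}\quad |F(Y)\setminus F(X)|\le|Y\setminus X|\qquad(X\subseteq Y\subseteq U).
\end{equation}
It is enough to check this when $|Y\setminus X|=1$.
The interval $[X,Y]$ is \emph{tight} if the inequality in \eqref{eq:sub} is an equality.
Every subinterval of a tight interval is tight.
We call $F$ \emph{size-preserving} if $|U|=|V|$ and $|F(X)|=|X|$ for all $X$.

A \emph{minor} of $F$ is obtained by fixing some inputs and discarding some outputs.
Up to renaming, it is a map $X\mapsto F(T\cup X)\cap V'$ $(X\subseteq U')$, where $T\subseteq U$, $U'\subseteq U\setminus T$, and $V'\subseteq V$.
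The \emph{dual} of $F$ is $F^*(X)\coloneqq V\setminus F(U\setminus X)$, and its minors are the duals of the minors of $F$.
The \emph{direct sum} of several maps applies them side by side, on disjoint inputs and outputs.
An input $u$ \emph{affects} an output $v$ if $v\in F(X+u)\setminus F(X)$ for some $X$.
We call $F$ \emph{connected} if this relation forms a connected bipartite graph.

\begin{lemma}\label{lem:pad}
Let $F\colon 2^U\to 2^V$ be a substitution map.
\begin{enumerate}
\item[$(a)$] If $F(\emptyset)=\emptyset$ and $F(U)=V$, then $F$ can be made into a size-preserving substitution map by adding outputs.
\item[$(b)$] There is a connected size-preserving substitution map, with at least one and at most $O(|U|+|V|+1)$ inputs, that has both $F$ and $F^*$ as minors.
\end{enumerate}
\end{lemma}
\begin{proof}
$(a)$: For $i=1,\dots,|U|-|V|$, add an output that is produced exactly when $|X|-|F(X)|\ge i$.

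$(b)$: We may assume $V\ne\emptyset$.
Let $F_0$ be the direct sum of $F$ and $F^*$.
Add an input $c_v$ for each output $v$ of $F_0$, and for a set $C$ of these inputs put
$F_1(X\cup C)\coloneqq(F_0(X)\setminus F_0(\emptyset))\cup\{\,v\mid c_v\in C\,\}$.
Then $F_0$ is a minor of $F_1$.
By $(a)$, extend $F_1$ to a size-preserving map $F_2$ with outputs $z_1,\dots,z_m$.
Add $m$ more inputs, and for a set $D$ of them put $F_3(X\cup D)\coloneqq F_2(X)\cup\{z_1,\dots,z_{|D|}\}$.
Each of these inputs affects all $z_i$, and every other input affects some $z_i$.
Apply $(a)$ to $F_3$.
The result is still connected, since every added output is affected by some input.
\end{proof}

The \emph{rejection map} of a choice function $\Ch$ is $R(X)\coloneqq X\setminus\Ch(X)$.

\begin{theorem}[Aizerman--Malishevski \cite{AM}]\label{thm:AM}
A choice function is path-independent if and only if its rejection map is monotone and it is \emph{consistent}, i.e., $\Ch(Y)\subseteq X\subseteq Y$ implies $\Ch(X)=\Ch(Y)$.
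\end{theorem}

If $R$ is monotone and $\Ch(Y)\subseteq X\subseteq Y$, then $\Ch(Y)\subseteq\Ch(X)$, so size-monotonicity yields consistency.
Hence a choice function is path-independent and size-monotone exactly when its rejection map is a substitution map.

\begin{definition}\label{def:pattern}
A \emph{pattern} of a choice function is a minor of its rejection map.
A class of choice functions is \emph{universal} if every substitution map is a pattern of some member.
\end{definition}

\begin{example}\label{ex:unit}
A \emph{unit-demand} function chooses the best offered element in a fixed strict order.
Take the order $e_1\succ e_2\succ e_3$.
The element $e_2$ is rejected exactly when $e_1$ and $e_2$ are both offered.
If $e_3$ is always offered, it is rejected exactly when $e_1$ or $e_2$ is offered.
Thus the Boolean functions AND and OR are patterns of a unit-demand function.
\end{example}

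A choice function is \emph{quota-filling} if there is $q$ with $|\Ch(X)|=\min\{q,|X|\}$ for all $X$.
Such functions are size-monotone, and the path-independent ones form a universal class.

\begin{lemma}\label{lem:quota}
Every substitution map $F\colon 2^U\to 2^V$ is a pattern of a quota-filling path-independent choice function on $2(|U|+|V|)$ elements.
\end{lemma}
\begin{proof}
Take $U$ and $V$ disjoint, and let $D$ be a set of $q\coloneqq|U|+|V|$ new elements.
Order $D\cup U\cup V$ so that $D$ comes first.
For an offer $Y$, form the waiting list $L(Y)\coloneqq Y\cap(D\cup F(Y\cap U))$.
Choose all of $Y\setminus L(Y)$, and then add elements of $L(Y)$ in order until $q$ elements are chosen or none is left.
As $Y$ grows, $L(Y)$ grows, and $|Y\setminus L(Y)|$ does not decrease by \eqref{eq:sub}.
Hence the rejection map $R$ is monotone, and this quota-filling function is path-independent.
Finally, $R(D\cup V\cup X)\cap V=F(X)$ for $X\subseteq U$.
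\end{proof}

\subsection{Markets}
A \emph{market} is a finite loopless multigraph in which each vertex $r$ has a choice function $\Ch_r$ on the set $\delta(r)$ of its edges.
We denote its rejection map by $R_r$.
Some vertices are designated as \emph{terminals}, and the others are \emph{agents}.
A terminal has just one edge, which leads to an agent, and it always chooses this edge when offered.
A \emph{$\cC$-market} is a market in which the choice functions of all agents belong to the class $\cC$, up to renaming.

For an edge set $M$, put $M_r\coloneqq M\cap\delta(r)$.
We call $M$ a \emph{stable matching} if $\Ch_r(M_r)=M_r$ for every vertex $r$, and every edge $e\notin M$ has an end $r$ with $e\in R_r(M_r+e)$.

\begin{theorem}[Blair \cite{Blair}, Fleiner \cite{Fleiner}]\label{thm:exist}
A bipartite market with path-independent choice functions has a stable matching.
\end{theorem}

\begin{definition}\label{def:induce}
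A market with terminal set $U$ \emph{induces} a choice function $\Ch$ on $U$ if the following holds for each $U'\subseteq U$.
After the terminals outside $U'$ are deleted, a stable matching exists, and the set of matched terminals is $\Ch(U')$ in every stable matching.
\end{definition}

\subsection{Networks}
A map $G$ is \emph{nonexpansive} if $|G(X)\sd G(Y)|\le|X\sd Y|$ for all $X$ and $Y$.
Substitution maps are nonexpansive.
A \emph{network} is a nonexpansive map $G\colon 2^{U\cup W}\to 2^{V\cup W}$ together with the set $W$ of \emph{wires}, which is disjoint from $U\cup V$.
A \emph{state} for $X\subseteq U$ is a set $S\subseteq W$ with $G(X\cup S)\cap W=S$.
The network \emph{computes} $F\colon 2^U\to 2^V$ if every $X$ has a state $S$ with $G(X\cup S)=F(X)\cup S$.
It is \emph{monotone} if $G$ is a substitution map.
The following facts are standard in the fixed-point approach \cite{Subramanian,Feder,Fleiner}.

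\begin{lemma}\label{lem:network}
Let $G$ be a network.
\begin{enumerate}
\item[$(a)$] All states $S$ for the same $X$ give the same set $G(X\cup S)\cap V$.
\item[$(b)$] If $G$ is monotone, each $X$ has a least state $S^-(X)$ and a greatest state $S^+(X)$, both monotone in $X$. Moreover, $G$ computes a substitution map.
\item[$(c)$] If $G$ is monotone, $X\subseteq Y$, and $S$ and $S'$ are states for $X$ and $Y$ respectively, then $S\cup S'$ is a state for $Y$.
\end{enumerate}
\end{lemma}
\begin{proof}
$(a)$: For two states $S$ and $S'$, the sets $G(X\cup S)$ and $G(X\cup S')$ already differ in $|S\sd S'|$ wires, so they agree on $V$.

$(b)$: The first claim is Tarski's fixed-point theorem.
For the second, apply \eqref{eq:sub} to $X\cup S^-(X)\subseteq Y\cup S^-(Y)$ and cancel the wires.

$(c)$: The set $G(Y\cup S\cup S')$ contains $G(Y\cup S')\cup S$, which exceeds $G(Y\cup S')$ by $|S\setminus S'|$ elements.
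By \eqref{eq:sub}, it contains nothing else.
\end{proof}

\section{Matching Representations of Choice Functions}\label{sec:rep}
This section gives two sufficient conditions for a representation.

\begin{theorem}\label{thm:rep}
Let $\cC$ be a class of path-independent choice functions that contains all unit-demand functions.
\begin{enumerate}
\item[$(a)$] If $\cC$ is universal, then every path-independent and size-monotone choice function is induced by a bipartite $\cC$-market.
\item[$(b)$] If some member of $\cC$ is not size-monotone, then every path-independent choice function is induced by a bipartite $\cC$-market.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\Ch$ be the function to be represented, with ground set $U$ and rejection map $R$.
In both cases, $R$ is computed by an acyclic circuit whose gates are patterns of members of $\cC$, and in which each circuit input and each gate output is used at most once.
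In $(a)$, a single gate is enough.
In $(b)$, some member rejects two additional elements when one element is added to a suitable offer.
This pattern duplicates a signal, and with Example~\ref{ex:unit} it gives all monotone circuits.

We turn the circuit into a market.
Its \emph{helpers} are left unit-demand agents, its \emph{relays} are right unit-demand agents, and its terminals lie on the left.
\begin{itemize}
\item For each gate $g$, take a right agent whose choice function $\Ch_g$ has $g$ as a pattern. Let $T_g$ be the set of elements fixed as present in this pattern.
\item Each edge $e$ of this agent leads to a helper $h_e$. If $e\notin T_g$, then $h_e$ also has a \emph{home edge} to a relay $r_e$.
\item For each $u\in U$, take a helper $h_u$ with a home edge to a relay $r_u$, and join the terminal $u$ to $r_u$.
\item Each connection of the circuit becomes a \emph{signal edge}. It runs from the helper of its source (a circuit input or gate output) to the relay of its target (a gate input or circuit output).
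\end{itemize}
A helper ranks its home edge first and its signal edge last.
A relay ranks its signal edge first and its home edge last.

Fix $U'\subseteq U$.
A stable matching exists by Theorem~\ref{thm:exist}; let $M$ be any one.
Call a helper \emph{active} if it is not matched by a home edge.
By stability, a helper with a home edge is active exactly when its relay is matched by another edge.
For a gate $g$, let $Y_g\supseteq M_g$ be the set of its edges whose helpers are active.
If $e\in Y_g\setminus M_g$, then $h_e$ would choose $e$, and hence $e\in R_g(M_g+e)\subseteq R_g(Y_g)$.
Consistency now gives $\Ch_g(Y_g)=\Ch_g(M_g)=M_g$.
Therefore the signal edge of $h_e$ is in $M$ exactly when $e\in R_g(Y_g)$.
Similarly, the signal edge of $h_u$ is in $M$ exactly when $h_u$ is active.

Let $X\coloneqq\{\,u\in U\mid h_u\text{ is active}\,\}$.
By induction along the circuit, the signal edges in $M$ are the connections that carry $1$ on the input $X$.
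Looking at the relays $r_u$, we get $X=U'\cup R(X)$, and the matched terminals form the set $U'\setminus R(X)=\Ch(X)$.
Since $\Ch(X)\subseteq U'\subseteq X$, this set is $\Ch(U')$.
\end{proof}

\begin{remark}
The same relays show that Definition~\ref{def:induce} covers the choice function of a stable matching instance considered in \cite{KY,Kawase}.
Let each left vertex $u$ of the instance play the role of $h_u$, with its original edges ranked between a home edge and a signal edge that both lead to $r_u$.
\end{remark}

\section{Patterns Forced by Choice Functions}\label{sec:force}
We now show that there are no other sufficient classes.

\begin{theorem}\label{thm:force}
Let $\Psi$ be a substitution map with $n\ge1$ inputs and outputs in total.
There is a quota-filling path-independent choice function $\Ch$ on $O(n^6)$ elements with the following property.
If a market of path-independent and size-monotone agents, bipartite or not, induces $\Ch$, then $\Psi$ is a pattern of one of its agents.
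\end{theorem}

Theorems~\ref{thm:rep} and~\ref{thm:force} immediately give the criterion.

\begin{theorem}\label{thm:criterion}
For a class $\cC$ of path-independent choice functions that contains all unit-demand functions, the following are equivalent.
\begin{enumerate}
\item[$(a)$] Every path-independent and size-monotone choice function is induced by a bipartite $\cC$-market.
\item[$(b)$] Every quota-filling path-independent choice function is induced by a $\cC$-market.
\item[$(c)$] The class $\cC$ is universal, or some member of $\cC$ is not size-monotone.
\end{enumerate}
\end{theorem}

The union of two non-universal classes is non-universal, since it misses the direct sum of the two missing patterns.
Proposition~\ref{prop:nonuniversal} in the appendix therefore yields the following.

\begin{corollary}\label{cor:concrete}
For every $q$, some quota-filling path-independent choice function is not induced by any market in which each agent either is given by a valuated matroid, or is path-independent and size-monotone and never chooses more than $q$ edges.
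\end{corollary}

The rest of this section proves Theorem~\ref{thm:force}.
We treat monotone networks first and return to markets in Section~\ref{sec:markets}.

\subsection{Cuts Induced by Wires}
The next definition collects all that we need to know about a single wire.

\begin{definition}\label{def:cut}
A \emph{cut} of a substitution map $F\colon 2^U\to 2^V$ is a pair $(\cA,\cB)$ of disjoint subfamilies of $2^U$, with $\cA$ closed under supersets and $\cB$ closed under subsets, such that every tight interval $[K,Z]$ with $K\in\cB$ and $Z\in\cA$ satisfies the following.
\begin{enumerate}
\item[(C1)] For some $a\in F(Z)\setminus F(K)$, every $X\subseteq Z$ with $a\in F(X)$ is in $\cA$.
\item[(C2)] For some $b\in F(Z)\setminus F(K)$, every $X\supseteq K$ with $b\notin F(X)$ is in $\cB$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:wire}
Let $w$ be a wire of a monotone network $G$ that computes $F$.
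Then $\cA\coloneqq\{\,X\mid w\in S^-(X)\,\}$ and $\cB\coloneqq\{\,X\mid w\notin S^+(X)\,\}$ form a cut of $F$.
\end{lemma}
\begin{proof}
Disjointness and closedness follow from Lemma~\ref{lem:network}$(b)$.
Regard the maps $Y\mapsto G(Y)$ and $Y\mapsto G(Y+w)$, for $Y\subseteq U\cup(W-w)$, as monotone networks with wires $W-w$ and outputs $V+w$.
They compute substitution maps $F_0$ and $F_1$, respectively.

If $X\notin\cA$, then $S^-(X)$ is a state of the first network, so $F_0(X)=F(X)$.
If $X\in\cA$, then $w\in F_0(X)$, since otherwise $G$ would have a state for $X$ without $w$.
In the same way, $F_1(X)=F(X)+w$ if $X\notin\cB$, and $w\notin F_1(X)$ if $X\in\cB$.

Let $[K,Z]$ be tight with $K\in\cB$ and $Z\in\cA$.
For $i=0,1$, the set $F_i(Z)\setminus F_i(K)$ contains $w$ and has at most $|Z\setminus K|=|F(Z)\setminus F(K)|$ elements.
Hence it misses an element of $F(Z)\setminus F(K)$.
Call this element $a$ for $i=0$ and $b$ for $i=1$.

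Since $F_0(K)=F(K)$, we have $a\notin F_0(Z)$.
If $X\subseteq Z$ and $X\notin\cA$, then $F(X)=F_0(X)\subseteq F_0(Z)$ misses $a$.
This proves (C1).
Since $F_1(Z)=F(Z)+w$, we have $b\in F_1(K)$.
If $X\supseteq K$ and $X\notin\cB$, then $b\in F_1(X)=F(X)+w$.
This proves (C2).
\end{proof}

An interval $[X,X+j]$ is a \emph{$(j,v)$-step} if $v\in F(X+j)\setminus F(X)$.
It \emph{crosses} a cut $(\cA,\cB)$ if $X\in\cB$ and $X+j\in\cA$.

\begin{lemma}\label{lem:parallel}
If $[X,X+j]$ and $[Y,Y+j]$ are $(j,v)$-steps with $X\subseteq Y$, then they cross the same cuts.
\end{lemma}
\begin{proof}
Suppose that the first step crosses $(\cA,\cB)$.
Then $Y+j\in\cA$, and (C2) for this step, in which necessarily $b=v$, gives $Y\in\cB$.
If the second step crosses, then $X\in\cB$, and (C1) gives $X+j\in\cA$.
\end{proof}

\subsection{Extensions with Only Trivial Cuts}
We use two ways of extending a map.
The first one will carry a cut from a given interval to another interval on which the map just renames elements.

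\begin{lemma}\label{lem:transport}
Let $F\colon 2^U\to 2^V$ be a substitution map, and let $K,L\subseteq U$ be disjoint sets with $|L|=|V|=n$, $F(K)=\emptyset$, and $F(K\cup L)=V$.
Let $a,b\in V$ be distinct, and let $\sigma\colon L\to V$ be a bijection.
For two sets $P$ and $Q$ of $2n$ new inputs each, there is a substitution map $F'\colon 2^{U\cup P\cup Q}\to 2^V$ with $F'(\emptyset)=\emptyset$ and
\begin{gather*}
F'(X\cup P)=F(X),\qquad F'(X\cup Q)=\sigma(X\cap L)\qquad(X\subseteq U),\\
a\in F'(K\cup L),\qquad b\notin F'(K\cup P\cup Q).
\end{gather*}
\end{lemma}
\begin{proof}
Write $V=\{z_1,\dots,z_n\}$ with $z_1=a$ and $z_n=b$.
Suppose that the input consists of $X\subseteq U$, of $p$ elements of $P$, and of $q$ elements of $Q$.
Let $F'$ produce $z_i$ exactly when one of the following holds:
\begin{enumerate}
\item[(i)] $p\ge n+i$ and $z_i\in F(X)$;
\item[(ii)] $q\ge n+i$ and $z_i\in\sigma(X\cap L)$;
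\item[(iii)] $i<n$ and $\min\{p,q\}\ge i$;
\item[(iv)] $i=1$ and $X\supseteq K\cup L$.
\end{enumerate}
This map is monotone.
Note that (iv) implies (i) if $p>n$, and implies (ii) if $q>n$.
The required values follow at once.

It remains to see that one added input creates at most one output.
When $p-1$ is raised to $p$, only the output $z_i$ with $i\equiv p\pmod n$ can appear, and the same holds for $q$.
Now fix $p$ and $q$, and vary $X$.
If $p,q>n$, then all outputs except $z_n$ are always present.
If $p,q\le n$, then only $z_1$ depends on $X$.
If $p>n\ge q$, then the value is the union of a constant set and $F(X)\cap\{z_1,\dots,z_{p-n}\}$.
The case $q>n\ge p$ is the same, with $\sigma(X\cap L)$ in place of $F(X)$.
\end{proof}

The second extension ties together all steps with the same input and output.

\begin{lemma}\label{lem:link}
Let $F\colon 2^U\to 2^V$ be a substitution map with $|V|\ge2$, and let $L\subseteq U$.
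Then $F$ extends to a substitution map $\Phi$ into $2^V$, with $2|L||V|$ additional inputs, such that the following holds.
For each $j\in L$ and $v\in V$, all $(j,v)$-steps $[X,X+j]$ with $X\subseteq U$ cross the same cuts of $\Phi$.
\end{lemma}
\begin{proof}
The new inputs are the triples in $L\times V\times\{1,2\}$.
Put $D_{j,v}\coloneqq\{j\}\times(V-v)\times\{1,2\}$, which is nonempty.
For $X\subseteq U$ and a set $D$ of triples, let $v\in\Phi(X\cup D)$ exactly when one of the following holds:
\begin{enumerate}
\item[(i)] $v\in F(X)$;
\item[(ii)] some triple in $D$ has the second entry $v$;
\item[(iii)] $D_{j,v}\subseteq D$ for some $j\in X\cap L$.
\end{enumerate}
Then $\Phi$ is monotone and agrees with $F$ on $2^U$.
Suppose that adding one input makes (iii) newly true for $v$.
For each $v'\ne v$, at least one of two triples with the second entry $v'$ was present before, so only $v$ can be a new output.
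If (iii) does not become newly true for any output, then (i) and (ii) create at most one output.
Thus $\Phi$ is a substitution map.

Let $[X,X+j]$ be a $(j,v)$-step with $X\subseteq U$ and $j\in L$.
As $j\notin X$, we have $v\notin\Phi(X\cup D_{j,v})$, whereas $v\in\Phi(D_{j,v}+j)$.
Hence adding $j$ to any of the three sets $X$, $X\cup D_{j,v}$, and $D_{j,v}$ is a $(j,v)$-step.
By Lemma~\ref{lem:parallel} they cross the same cuts, and the last of them does not depend on $X$.
\end{proof}

\begin{proposition}\label{prop:cuts}
Let $\Theta\colon 2^L\to 2^V$ be a size-preserving substitution map with $|L|=n\ge2$.
There are a set $U\supseteq L$ of size $O(n^6)$, a set $K\subseteq U\setminus L$, and a substitution map $\Phi\colon 2^U\to 2^V$ such that $\Phi(K\cup X)=\Theta(X)$ for all $X\subseteq L$, and such that every cut $(\cA,\cB)$ of $\Phi$ with $K\in\cB$ and $K\cup L\in\cA$ has one of the following types.
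\begin{itemize}
\item \emph{Type $j\in L$:} for $X\subseteq L$, the set $K\cup X$ is in $\cA$ if $j\in X$, and in $\cB$ otherwise.
\item \emph{Type $v\in V$:} for $X\subseteq L$, the set $K\cup X$ is in $\cA$ if $v\in\Theta(X)$, and in $\cB$ otherwise.
\end{itemize}
\end{proposition}
\begin{proof}
Number both $L$ and $V$ by $1,\dots,n$, and let $\Sigma$ be the set of permutations that move at most three numbers.
Start with $F=\Theta$ and $K=\emptyset$.
For each triple $(a,b,\sigma)$ with $a\ne b$ and $\sigma\in\Sigma$ in turn, apply Lemma~\ref{lem:transport}, and replace $F$ by $F'$ and $K$ by $K\cup P$.
Then apply Lemma~\ref{lem:link} to obtain $\Phi$.
There are $O(n^5)$ triples, so $\Phi$ has $O(n^6)$ inputs.
Each extension reproduces the previous map when its set $P$ is present.
Therefore, for the final $K$, we have $\Phi(K\cup X)=\Theta(X)$, and the sets $P\subseteq K$ and $Q$ of each triple $(a,b,\sigma)$ satisfy
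\begin{gather}
a\in\Phi((K\setminus P)\cup L),\qquad b\notin\Phi(K\cup Q),\label{eq:ab}\\
\Phi((K\setminus P)\cup Q\cup X)=\sigma(X)\qquad(X\subseteq L).\label{eq:sigma}
\end{gather}

Let $(\cA,\cB)$ be a cut with $K\in\cB$ and $K\cup L\in\cA$.
Let $a$ and $b$ be given by (C1) and (C2) for the tight interval $[K,K\cup L]$.
If $a=b$, the cut has type $a$.
So assume $a\ne b$.
From now on, we consider only steps that avoid the inputs added in Lemma~\ref{lem:link}.
Let $\Gamma$ be the set of pairs $(j,v)\in L\times V$ for which some $(j,v)$-step crosses the cut.
By that lemma, all $(j,v)$-steps then cross it.

We claim that, for each $\sigma\in\Sigma$, exactly one pair $(j,\sigma(j))$ belongs to $\Gamma$.
Take $P$ and $Q$ for the triple $(a,b,\sigma)$, and put $K_\sigma\coloneqq(K\setminus P)\cup Q$.
By \eqref{eq:ab} and the choice of $a$ and $b$, we have $(K\setminus P)\cup L\in\cA$ and $K\cup Q\in\cB$.
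Hence $K_\sigma\cup L\in\cA$ and $K_\sigma\in\cB$.
By \eqref{eq:sigma}, the interval $[K_\sigma,K_\sigma\cup L]$ is tight, and (C1) for it gives $j\in L$ with $K_\sigma+j\in\cA$.
Thus $(j,\sigma(j))\in\Gamma$.
For $k\ne j$, adding $k$ to $K_\sigma+j$ is a $(k,\sigma(k))$-step that does not cross, because $K_\sigma+j\notin\cB$.
The claim follows.

The identity gives a pair $(j,j)\in\Gamma$.
Take any $k\ne j$ and $v\ne j$.
Let $\sigma$ exchange $k$ and $v$ (it is the identity if $k=v$), and let $\sigma'$ be obtained from $\sigma$ by exchanging the values at $j$ and $k$.
Both belong to $\Sigma$.
The only pair of $\sigma$ in $\Gamma$ is $(j,j)$, so the pair of $\sigma'$ in $\Gamma$ is $(j,v)$ or $(k,j)$.
As $k$ and $v$ were arbitrary, $\Gamma$ contains $\{j\}\times V$ or $L\times\{j\}$.

Suppose that $\Gamma\supseteq\{j\}\times V$.
Since $\Theta$ is size-preserving, adding $j$ to $K\cup X$ is a step for every $X\subseteq L-j$.
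All these steps cross, so the cut has the input $j$ as its type.
Otherwise, $\Gamma\supseteq L\times\{v\}$ for an output $v$.
A maximal chain from $K$ to $K\cup L$ through $K\cup X$ has a step that creates $v$, and this step crosses.
It lies below $K\cup X$ if $v\in\Theta(X)$, and above it otherwise.
So the cut has type $v$.
\end{proof}

\subsection{Minors Forced in Networks}
\begin{theorem}\label{thm:network}
Let $\Psi\colon 2^N\to 2^O$ be a size-preserving substitution map with $|N|=n\ge1$.
There is a size-preserving substitution map $\bar\Phi$ with $O(n^6)$ inputs such that every monotone network $G$ computing $\bar\Phi$ has $\Psi$ as a minor.
\end{theorem}

Here $G$ is regarded as a map on $2^{U\cup W}$, so the minor makes no use of feedback.

\begin{proof}
Let $L$ consist of $N$ and two new inputs $c_o$ and $c'_o$ for each $o\in O$.
Apply Lemma~\ref{lem:pad}$(a)$ to the map $X\mapsto\Psi(X\cap N)\cup\{\,o\mid c_o\in X\text{ or }c'_o\in X\,\}$.
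We obtain a size-preserving map $\Theta\colon 2^L\to 2^V$ with
\[
\Theta(X)=\Psi(X)\quad(X\subseteq N),\qquad\Theta(\{c_o\})=\Theta(\{c'_o\})=\{o\}\quad(o\in O).
\]
We take $L$ and $V$ disjoint.
Let $\Phi$ and $K$ be as in Proposition~\ref{prop:cuts}, and let $\bar\Phi$ be obtained from $\Phi$ by Lemma~\ref{lem:pad}$(a)$.

Let $G$ be a monotone network computing $\bar\Phi$.
After discarding the added outputs, we may assume that it computes $\Phi$.
Put $H(Y)\coloneqq G(K\cup Y)$ for $Y\subseteq L\cup W$, and $W_0\coloneqq S^+(K)$.
For each wire in $S^-(K\cup L)\setminus W_0$, the cut of Lemma~\ref{lem:wire} has a type by Proposition~\ref{prop:cuts}.
Choosing one type for each such wire, we partition these wires into sets $W_t$ $(t\in L\cup V)$.
Write $W_I\coloneqq\bigcup_{t\in I}W_t$.
For $X\subseteq L$, we then have $S^-(K\cup X)\setminus W_0=W_X\cup W_{\Theta(X)}$.
By Lemma~\ref{lem:network}$(c)$, the set $W_0\cup S^-(K\cup X)$ is a state for $K\cup X$.
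In other words,
\begin{equation}\label{eq:state}
H(W_0\cup X\cup W_X\cup W_{\Theta(X)})=W_0\cup W_X\cup W_{\Theta(X)}\cup\Theta(X).
\end{equation}
In particular $H(W_0)=W_0$, and the interval from $W_0$ to the argument of $H$ in \eqref{eq:state} is tight.

We first select the outputs of the minor.
Let $o\in O$.
Applying \eqref{eq:state} to both $\{c_o\}$ and $\{c'_o\}$, we get $W_0\subseteq H(W_0\cup W_o)\subseteq W_0\cup W_o+o$.
By tightness, $|H(W_0\cup W_o)|=|W_0\cup W_o|$.
Hence there is $m_o\in W_o+o$ with
\begin{equation}\label{eq:out}
H(W_0\cup W_o)=W_0\cup(W_o+o-m_o).
\end{equation}

Next we select the inputs.
Let $j\in N$ and $\Psi(\{j\})=\{o\}$, and put $Y\coloneqq W_0\cup W_o$.
By \eqref{eq:state} and \eqref{eq:out}, if the elements of $W_j+j$ are added to $Y$ one at a time, each of them creates exactly one new output, which lies in $W_j+m_o$.
Add $w_0\coloneqq j$ first.
In general, let $w_{i+1}$ be the output created by $w_i$, and add it next unless it is $m_o$.
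These outputs are distinct, so $w_{s+1}=m_o$ for some $s\ge0$.
At this point,
\[
H(Y\cup\{j,w_1,\dots,w_s\})=Y\cup\{w_1,\dots,w_s\}+o.
\]
Thus $Y\cup\{w_1,\dots,w_s\}$ is a state for $K+j$.
It contains the least state, and therefore $\{w_1,\dots,w_s\}=W_j$.
With $e_j\coloneqq w_s$, the situation just before $w_s$ was added reads
\begin{equation}\label{eq:in}
W_j\subseteq H(W_0\cup W_o\cup(W_j+j-e_j)).
\end{equation}

Finally, put
\[
T\coloneqq W_0\cup W_O\cup\bigcup_{j\in N}(W_j+j-e_j),\qquad
T'\coloneqq W_0\cup W_N\cup\bigcup_{o\in O}(W_o+o-m_o).
\]
Then $|T|=|T'|$, and $T'\subseteq H(T)$ by \eqref{eq:out} and \eqref{eq:in}.
For $X\subseteq N$, the set $T\cup\{\,e_j\mid j\in X\,\}$ contains the argument of $H$ in \eqref{eq:state}.
Consequently,
\[
H(T\cup\{\,e_j\mid j\in X\,\})\supseteq T'\cup\{\,m_o\mid o\in\Psi(X)\,\}.
\]
The right-hand side has $|T|+|X|$ elements.
The left-hand side has at most that many, by $H(W_0)=W_0$ and \eqref{eq:sub}.
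So equality holds, and $\Psi$ is a minor of $H$, and hence of $G$, with the inputs $e_j$ and the outputs $m_o$.
\end{proof}

\subsection{From Markets to Networks}\label{sec:markets}
The network of a market is nonexpansive but not monotone.
The next lemma deals with this without using a bipartition.

\begin{lemma}\label{lem:twist}
Suppose that a network $G$ computes a size-preserving substitution map $\Phi\colon 2^U\to 2^V$.
Then a monotone network computing $\Phi$ is obtained from $G$ by fixing some inputs, discarding some outputs, and complementing some inputs and outputs.
\end{lemma}
\begin{proof}
Let $S_0$ and $S_1$ be states for $\emptyset$ and $U$, and let $W'\coloneqq S_0\sd S_1$.
Define $G'(Y)\coloneqq G(Y\sd S_0)\sd S_0$ for $Y\subseteq U\cup W'$.
This map is nonexpansive, with $G'(\emptyset)=\emptyset$ and $G'(U\cup W')=V\cup W'$.
Since $|U|=|V|$, we get
\[
|G'(Y)|\le|Y|\quad\text{and}\quad|G'(Y)\sd(V\cup W')|\le|V\cup W'|-|Y|.
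\]
The two left-hand sides sum to $|V\cup W'|+2|G'(Y)\setminus(V\cup W')|$.
Hence $G'(Y)\subseteq V\cup W'$ and $|G'(Y)|=|Y|$.
Adding one input therefore adds exactly one output, so $G'$ is a monotone network with wires $W'$.
If $S$ is a state of $G'$ for $X$, then $S\sd S_0$ is a state of $G$ for $X$ with the same output in $V$.
By Lemma~\ref{lem:network}$(a)$, this output is $\Phi(X)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:force}]
By Lemma~\ref{lem:pad}$(b)$, take a connected size-preserving map $\Psi^+$ that has $\Psi$ and $\Psi^*$ as minors.
Let $\bar\Phi$ be given by Theorem~\ref{thm:network} for $\Psi^+$.
By Lemma~\ref{lem:quota}, $\bar\Phi$ is a pattern of a quota-filling path-independent function $\Ch$ on a set $U$ of size $O(n^6)$.
Let $R$ be its rejection map, and suppose that a market of path-independent and size-monotone agents induces $\Ch$.

Consider the pairs $(e,r)$ with $r$ an agent and $e\in\delta(r)$.
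If $e$ is the edge of a terminal $u$, we identify $(e,r)$ with $u$.
Let $W$ be the set of the other pairs.
For $Y\subseteq U\cup W$, put $Y_r\coloneqq\{\,e\mid(e,r)\in Y\,\}$, and define $G(Y)\subseteq U\cup W$ as follows:
\begin{itemize}
\item a terminal $u=(e,r)$ is in $G(Y)$ if and only if $e\in R_r(Y_r)$;
\item for an edge $e$ between agents $r$ and $r'$, the pair $(e,r')$ is in $G(Y)$ if and only if $e\notin R_r(Y_r)$.
\end{itemize}
Up to renaming and complementing outputs, $G$ is the direct sum of the substitution maps $R_r$.
In particular, it is a network.

We claim that $G$ computes $R$.
Let $U'\subseteq U$, and let $M$ be a stable matching when the terminals $U'$ are present.
Assign each present edge $e\notin M$ to one end $r$ with $e\in R_r(M_r+e)$; this end is an agent.
Let $Y_r$ consist of $M_r$ and the edges assigned to $r$.
Monotonicity of $R_r$ gives $\Ch_r(Y_r)\subseteq M_r$, and size-monotonicity turns this into an equality.
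So $R_r(Y_r)$ is the set of edges assigned to $r$.
An edge between agents $r$ and $r'$ lies in $Y_{r'}$ exactly when it is not assigned to $r$.
Hence the corresponding set $Y$ satisfies $Y\cap U=U'$ and $G(Y)\cap W=Y\cap W$.
Moreover, $G(Y)\cap U$ is the set of unmatched terminals in $U'$, which is $R(U')$.
This proves the claim.

Fixing and discarding terminals turns $G$ into a network that computes $\bar\Phi$.
By Lemma~\ref{lem:twist} and Theorem~\ref{thm:network}, the map $\Psi^+$ is obtained from the direct sum of the $R_r$ by fixing inputs, discarding outputs, and complementing some inputs and outputs.
Suppose that an input of $\Psi^+$ affects an output.
Then the two belong to the same summand $R_r$.
Since $\Psi^+$ and $R_r$ are both monotone, either both or neither of them has been complemented.
As $\Psi^+$ is connected, all its inputs and outputs belong to one $R_r$, and either all or none of them have been complemented.
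Thus $\Psi^+$ or its dual is a minor of $R_r$.
In both cases, $\Psi$ is a pattern of the agent $r$.
\end{proof}

\section{Concluding Remark}
We have characterized the classes of path-independent agents that, together with the unit-demand ones, represent all path-independent and size-monotone choice functions.
The two alternatives in the criterion behave very differently.
A single type of agent that violates size-monotonicity yields every path-independent function.
Among size-monotone agents, no pattern can be left out, and an insufficient class stays insufficient when finitely many functions are added.
The proof of Theorem~\ref{thm:force} uses only one stable matching for each set of terminals, so the theorem also holds if the market is allowed to select its stable matchings.

The map $\bar\Phi$ in Theorem~\ref{thm:network} is larger than the pattern that it forces.
We do not know whether every substitution map is a minor of one that forces itself.

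\appendix
\renewcommand*{\thesection}{\Alph{section}}

\section{On Bounded Quotas and Valuated Matroids}
We exhibit the missing patterns used in Corollary~\ref{cor:concrete}.

As in \cite{KY}, a \emph{valuated matroid} means a gross substitutes function $f\colon 2^E\to\mathbb{R}\cup\{-\infty\}$.
By \cite{FY}, this is equivalent to the following exchange property: for all $A,B\subseteq E$ and $e\in A\setminus B$, there is $J\subseteq B\setminus A$ with $|J|\le1$ and
\begin{equation}\label{eq:exchange}
f(A)+f(B)\le f((A-e)\cup J)+f((B+e)\setminus J).
\end{equation}
A choice function is \emph{given by} $f$ if $f(\emptyset)$ is finite and $\Ch(X)$ is the unique maximizer of $f$ among the subsets of $X$, for every $X$.
Such a function is path-independent and size-monotone \cite{FT,MY}.
Greedy choice in a matroid is a special case.

\begin{proposition}\label{prop:nonuniversal}
Neither of the following classes is universal:
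\begin{enumerate}
\item[$(a)$] the path-independent choice functions that never choose more than $q$ elements, for a fixed $q$;
\item[$(b)$] the choice functions given by valuated matroids.
\end{enumerate}
\end{proposition}
\begin{proof}
$(a)$: Suppose that the AND of $q+2$ inputs is a pattern, with fixed set $T$, input set $N$, and output $e$.
At least two elements of $N$ are rejected from $T\cup N$, so some $u\in N-e$ is.
By consistency, $e$ is also rejected from $T\cup N-u$, a contradiction.

$(b)$: Define a substitution map $\Psi$ with inputs $1,2,3,4$ and outputs $x,y$ as follows.
Sets of size at most one are mapped to $\emptyset$, and sets of size at least three to $\{x,y\}$.
The pairs $12$, $23$, $34$ are mapped to $\{x\}$, and the pairs $13$, $14$, $24$ to $\{y\}$.
Suppose that $\Psi$ is a pattern, with fixed set $T$, of a choice function given by $f$.
Let $j\in E$ be the input $2$.
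Then $j\notin\{x,y\}$, since $\Psi(\{1,3,4\})=\{x,y\}$.
Put $\mu(X)\coloneqq f(\Ch(X+j))-f(\Ch(X))$.

Let $X\subseteq X'$, and suppose that $[X,X+j]$ is a $(j,v)$-step and $[X',X'+j]$ is a $(j,v')$-step of the rejection map, where $v,v'\ne j$.
We claim that $\mu(X)\ge\mu(X')$, with equality exactly when $v=v'$.
Put $A\coloneqq\Ch(X)$ and $A'\coloneqq\Ch(X')$.
Then $B\coloneqq\Ch(X+j)=A+j-v$ and $B'\coloneqq\Ch(X'+j)=A'+j-v'$.
Applying \eqref{eq:exchange} to $j\in B'\setminus A$ gives
\[
f(B')+f(A)\le f((B'-j)\cup J)+f((A+j)\setminus J)\le f(A')+f(B),
\]
because the two middle sets lie in $X'$ and $X+j$.
If equality holds, then the uniqueness of maximizers gives $\{v'\}=J=\{v\}$.
Conversely, let $v=v'$, and apply \eqref{eq:exchange} to $v\in A'\setminus B$.
If $J\ne\{j\}$, we obtain a subset of $X'$ other than $A'$ and a subset of $X+j$ with total value at least $f(A')+f(B)$, which is impossible.
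So $J=\{j\}$ and $f(A')+f(B)\le f(B')+f(A)$.
The claim follows.

Adding $j$ to the union of $T$ with the sets $1$, $13$, $3$, $34$, $4$, $14$ creates the outputs $x$, $x$, $x$, $y$, $y$, $x$, respectively.
Omitting $T$ from the notation, we conclude that
\[
\mu(1)=\mu(13)=\mu(3)>\mu(34)=\mu(4)>\mu(14)=\mu(1),
\]
a contradiction.
\end{proof}

\end{document}
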